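# One Task per Cycle: A Simple Analysis of a Fine-Grained Parallel Read–Tarjan Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Read–Tarjan algorithm lists the $c$ simple cycles of a directed graph with $n$ vertices and $e$ edges in $O(n+e+ec)$ time. The main theorem of Blanuša, Atasu, and Ienne states that a fine-grained parallelisation of it keeps this work bound, has depth $O(ne)$, and is strongly scalable when $c/n\to\infty$. We give a short, self-contained proof of these guarantees, under the same hypothesis and with greedy scheduling, by dividing the recursion into tasks differently. Every task reports exactly one cycle and takes $\Theta(e)$ time, and a chain of such tasks has at most $n$ members. Some change to the tasks is necessary: we also exhibit graphs with $c/n\to\infty$ on which the published pseudocode has bounded speedup.

## 1 Introduction

A directed graph can have exponentially many simple cycles, so it is natural to list them in parallel. Assigning one starting edge to each thread is not enough, because all cycles may start with the same edge. Blanuša, Atasu, and Ienne [1] therefore split the individual searches into tasks. Their central theoretical result concerns the algorithm of Read and Tarjan [2]. It asserts $O(n+e+ec)$ work, $O(ne)$ depth, and a speedup of $\Theta(p)$ on $p$ threads whenever $c/n\to\infty$ [1, Theorem 4, Lemma 2, and Theorem 5].

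**Analysis challenges.** The tasks of [1] are not uniform. Some report a cycle and others only branch, and one task may run many depth-first searches (DFS). The analysis must therefore count the nodes of a branching tree, treat successful and failed searches separately, and rely on the correctness of inherited sets of blocked vertices. It also leaves two gaps. The depth argument measures a task only until it spawns its first child. The speedup argument needs a lower bound on the serial time, but only an upper bound is established.

**Contributions.** We avoid these difficulties by making all tasks alike.

*(i) A short proof.* We let a task explore one whole path extension and find all its alternatives with one backward search. A single lemma then puts these tasks in bijection with the cycles. This gives correctness, work $\Theta(n+e+ec)$, and depth $O(ne)$ on every graph with at least one edge. Under greedy scheduling, the speedup is $\Theta(p)$ for all $p\le c/n$. The proof needs no inherited blocked sets, no charging of one task's work to another, and no strongly connected components. It assumes only elementary properties of graph search.

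*(ii) The need to change the tasks.* Our theorems concern the Read–Tarjan recursion with these modified tasks. For the pseudocode printed in [1], we show that both the depth bound and strong scalability fail.

**Paper structure.** Sections 2 and 3 cover earlier work and definitions. Section 4 gives the counterexample. Section 5, which does not depend on it, contains the algorithm and the entire proof. Section 6 concludes.

## 2 Related work

**Sequential enumeration.** Johnson [3] and Read and Tarjan [2] obtained linear time per cycle in directed graphs. Reporting one solution and classifying the others by their first deviation from it is the method of Murty [4], Yen [5], and Lawler [6]. Martins and Pascoal [7] process the deviations from the end of the path backwards in order to reuse computation.

The work closest to ours is that of Kobayashi, Kurita, and Wasa [8, Section 3]. Their sequential version of Read–Tarjan for $s$–$t$ paths produces output in every recursive call. It finds the feasible deviations by updating reachability backwards along a path. Our task is an adaptation of their procedure. We make one call per deviating edge, so that each call has exactly one output, and we express the reachability updates as one search in a fixed graph.

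Birmelé et al. [9] use back edges to reduce cycle listing to path listing in undirected graphs, and we start our searches in a similar way. For cycles of bounded length, Bauernöppel and Sack [10] give a simple algorithm that runs a new backward search at every step. Its time bound has an additional factor equal to the length bound.

**Parallel enumeration.** The fine-grained parallel Read–Tarjan algorithm was introduced in [11] and developed in [1]. Those papers also treat the Johnson algorithm and constrained cycles, which we do not consider. Golenberg, Kimelfeld, and Sagiv [12] parallelise the Lawler–Murty method for ranked enumeration. The scheduling argument in our Lemma 2 is that of Graham [13].

## 3 Background

### 3.1 Preliminaries

The input is a directed graph $\mathcal G$, given by adjacency lists, with $n$ vertices, $e\ge1$ edges, and $c$ simple cycles. Loops and parallel edges are allowed. Paths and cycles are sequences of edges, and a path may be empty. From now on, *cycle* means simple cycle, and rotations of a cycle are identified.

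Fix a DFS forest of $\mathcal G$. An edge $u\to v$ is a *back edge* if $v$ is an ancestor of $u$ or equals $u$. We use two standard facts [14].

- Every cycle contains a back edge, because DFS finishing times decrease along all other edges.
- Every back edge lies on a cycle with no other back edge, namely the cycle it forms with the tree path between its ends.

### 3.2 Task-level parallelism

Threads share memory. A task is a sequential computation that can spawn a child task in constant time. The scheduler is *greedy*: no thread is idle while a spawned task is waiting. Scheduling itself is not charged for. The same idealisation underlies the use of Brent's rule in [1].

### 3.3 Work efficiency and scalability

Let $T_p$ be the running time on $p$ threads, and let the *work* $W_p$ be the total time that these threads spend executing tasks. The *depth* is $T_\infty$. As in [1], an algorithm is *work-efficient* if $W_p=O(T_1)$. On a family of inputs, it is *scalable* if $T_\infty/T_1\to0$ as $n\to\infty$. It is *strongly scalable* if $T_1/T_p=\Theta(p)$ once $n$ is sufficiently large in terms of $p$.

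## 4 The earlier task decomposition

The Read–Tarjan recursion holds a path that starts at a vertex $v_0$. It finds a *path extension* that closes this path into a cycle, and it recurses on the alternative extensions that branch off.

In Algorithms 4–6 of [1], a search starts from each edge $v_0\to v$ and is restricted to $v_0$ and vertices with larger identifiers. A task walks along its extension. At each vertex, it runs a DFS from every unblocked neighbour other than the next vertex of the extension, one DFS after another. Each success spawns a child. After finishing the first vertex with a success, the task hands the rest of its extension to a further child and stops. A task that reaches the end of its extension reports a cycle.

A vertex is blocked when it joins the current path, when a failed DFS visits it, or when a DFS retreats from it with all its neighbours blocked. Children inherit the blocked vertices of their parent.

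**Proposition 1.** *There are graphs with $c/n\to\infty$ on which, for a suitable order of the vertices and adjacency lists, this algorithm has $T_1/T_\infty=O(1)$ and $T_\infty/(ne)\to\infty$.*

*Proof.* Take a ring $r\to a_1\to\dots\to a_m\to r$ and an edge $y\to r$. For all $1\le i,j\le m$, add the edges of the paths
$$a_i\to x_j\to y\qquad\text{and}\qquad y\to s_i\to t_j\to y,$$
each edge only once. The cycles are the ring, the $m^2$ cycles that leave the ring by an edge $a_i\to x_j$, and the $m^2$ triangles through an edge $s_i\to t_j$. Hence $n=4m+2$, $e=\Theta(m^2)$, and $c=2m^2+1$. Give $r$ the smallest identifier, list the ring edge first at each $a_i$, and list $y\to r$ last at $y$.

The first extension found from $r\to a_1$ is the ring. The task that handles $a_i$ runs a DFS from each of $x_1,\dots,x_m$. Each such DFS scans all $m^2$ edges between the $s$- and $t$-vertices and then succeeds through $y\to r$. It blocks nothing, since $y$ stays unblocked, and so do the $t$- and $s$-vertices in turn. The task that handles $a_{i+1}$ is spawned only after these $m$ searches. Thus $T_\infty=\Omega(m^4)$, whereas $ne=\Theta(m^3)$.

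Every task reports a cycle or has at least two children, so there are $O(c)$ tasks. The failed searches of one task visit disjoint vertex sets and cost $O(e)$ together. Each successful search costs $O(e)$ and creates a task. Including the $e$ initial searches, we obtain $T_1=O(e^2+ec)=O(m^4)$. ∎

This is a worst-case statement about the pseudocode and does not conflict with the measurements in [1].

## 5 Fine-grained parallel Read–Tarjan with one task per cycle

We first describe the tasks and show that they correspond to the cycles. We then derive work efficiency, the depth bound, and strong scalability.

### 5.1 Fine-grained parallelisation

Order the back edges arbitrarily, and write every cycle starting from its earliest back edge. A *prefix* is a nonempty initial segment of a cycle written in this way, possibly the whole cycle. Let $\mathcal C(\Pi)$ be the set of cycles that have the prefix $\Pi$. By the two facts in Section 3.1, the one-edge prefixes are exactly the back edges $b$, and the sets $\mathcal C(b)$ partition the cycles of $\mathcal G$.

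The algorithm begins with a *set-up task*. It discards isolated vertices, runs one DFS, and spawns Task($b$) for each back edge $b$. All other tasks are *cycle tasks*, defined as follows.

> **Algorithm 1: Task($\Pi$)**, for a prefix $\Pi=f_1\dots f_k$
>
> 1. Build a private copy $H$ of $\mathcal G$ without the back edges earlier than $f_1$.
> 2. Extend $\Pi$ to a cycle $C=f_1\dots f_\ell$ of $H$ and **report** $C$. Write $f_i=v_{i-1}\to v_i$, so that $v_\ell=v_0$.
> 3. Set $R=\varnothing$. For $j=\ell-1$ down to $k$:
>    - (a) Add $v_{j+1}$ to $R$. Search backwards from it in $H$, entering only vertices that are neither on $C$ nor in $R$, and add them to $R$.
>    - (b) For each edge $f=v_j\to w$ of $H$ with $f\ne f_{j+1}$ and $w\in R$, **spawn** Task($f_1\dots f_j f$).

The cycles whose earliest back edge is $f_1$ are exactly the cycles of $H$ through $f_1$. Since $\Pi$ is a prefix, step 2 is therefore possible. Unless $\Pi$ is already a cycle, it takes one DFS from $v_k$ to $v_0$ that avoids $v_1,\dots,v_{k-1}$.

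A child receives only $j$, $f$, and a pointer to the array $C$, which is never modified. Spawning thus takes constant time, and tasks share no mutable search state.

**Lemma 1.** *For every prefix $\Pi$, Task($\Pi$) and its descendants report each cycle of $\mathcal C(\Pi)$ exactly once, and nothing else.*

*Proof.* Let $H^\circ$ be $H$ without the outgoing edges of the vertices of $C$. Together, the executions of step 3(a) form one ordinary backward search in $H^\circ$, with the sources $v_\ell,v_{\ell-1},\dots$ added in turn. In step 3(b), $R$ is therefore the set of vertices that can reach one of $v_{j+1},\dots,v_\ell$ in $H^\circ$. We claim that, for an edge $f=v_j\to w$ of $H$,
$$w\in R\iff f_1\dots f_jf\text{ is a prefix.}$$

If $w\in R$, take a simple path $Q$ in $H^\circ$ from $w$ to some $v_i$ with $i>j$. Only its last vertex lies on $C$, so $f_1\dots f_j\,f\,Q\,f_{i+1}\dots f_\ell$ is a cycle of $H$. Conversely, suppose that a cycle of $H$ begins with $f_1\dots f_jf$. Its remainder leads from $w$ to $v_\ell$ and avoids $v_1,\dots,v_j$. The first vertex of $C$ on this remainder is thus one of $v_{j+1},\dots,v_\ell$, and so $w\in R$.

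Hence the children receive exactly the prefixes that extend $\Pi$ and first differ from $C$ in their last edge. Every cycle of $\mathcal C(\Pi)$ other than $C$ has a unique first edge at which it differs from $C$, because both cycles end on their first return to $v_0$. Therefore
$$\mathcal C(\Pi)=\{C\}\ \sqcup\bigsqcup_{\text{children }\Pi'}\mathcal C(\Pi'),$$
and the lemma follows by induction on $|\mathcal C(\Pi)|$. ∎

### 5.2 Theoretical analysis

**Theorem 1.** *The algorithm of Section 5.1 reports every cycle exactly once and is work-efficient. For every input and every $p$,*
$$W_p=T_1=\Theta(n+e+ec).$$

*Proof.* Applying Lemma 1 to the back edges shows that every cycle is reported once. Each cycle task reports one cycle, so there are exactly $c$ of them.

The set-up takes $\Theta(n+e)$ time and leaves at most $2e$ vertices. A cycle task reads the whole graph in step 1. It then performs at most two graph searches, in steps 2 and 3(a), and looks at each edge at most once in step 3(b). It therefore takes $\Theta(e)$ time. Neither the tasks nor their costs depend on the schedule. ∎

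**Lemma 2.** *Under greedy scheduling, this algorithm satisfies $T_p\le T_1/p+O(ne)$. In particular, its depth is $O(ne)$.*

*Proof.* Consider the chain formed by a task that finishes last and all its ancestors. Prefixes grow strictly along the chain and have at most $n$ edges. The chain thus consists of the set-up and at most $n$ cycle tasks, which together take $O(ne)$ time.

At any moment, the first unfinished task of the chain has already been spawned. Either it is running, or it is waiting and all $p$ threads are busy. The first case lasts $O(ne)$ time in total, and the second lasts at most $W_p/p=T_1/p$. ∎

**Theorem 2.** *Under greedy scheduling, the algorithm of Section 5.1 is strongly scalable whenever $c/n\to\infty$. More precisely, there is an absolute constant $K$ such that, for every graph with $c\ge1$ and every $p$,*
$$\frac{p}{1+Kpn/c}\ \le\ \frac{T_1}{T_p}\ \le\ p.$$

*Proof.* The upper bound holds because $T_1=W_p\le pT_p$. Theorem 1 gives $T_1=\Omega(ec)$, so dividing the inequality of Lemma 2 by $T_1$ gives $T_p/T_1\le 1/p+Kn/c$. This is the lower bound. If $c/n\to\infty$, then $p\le c/n$ for all sufficiently large $n$, and the speedup lies between $p/(1+K)$ and $p$. ∎

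### 5.3 Summary

The analysis rests on three facts: there are $c$ cycle tasks, each costs $\Theta(e)$, and a chain contains at most $n$ of them. They also give scalability when $c/n\to\infty$, because $T_\infty/T_1=O(n/c)$. When $p=o(c/n)$, the speedup is $(1-o(1))p$.

Every cycle task reads the whole graph, even on inputs where the pruning rules of [1] would save time. This supplies the lower bound on $T_1$ that the speedup calculation needs. The absolute running time does not depend on that lower bound: for $p\le c/n$, Lemma 2 gives $T_p=O((n+e+ec)/p)$, which is the sequential Read–Tarjan bound divided by $p$.

## 6 Conclusions

When the Read–Tarjan recursion is divided into one task per cycle, a single partition lemma yields correctness and the work bound. The depth bound $O(ne)$ and, under greedy scheduling, strong scalability for $c/n\to\infty$ then follow in a few lines. These are the guarantees stated in [1], the last two of which fail for the tasks printed there. We have not compared the two decompositions experimentally.
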